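# A universal tit-for-tat for exchangeable stochastic games without strongholds

Claude

*Autonomous unpublished manuscript*

**Tit-for-tat turns the repeated prisoner's dilemma into a game of common interest, but it loses this power in many other games. We determine when one strategy can replace it, for finite stochastic games among $n$ exchangeable agents who observe states and actions, in the limit of no discounting. The only obstruction is a "stronghold," a lopsided set of states in which one agent can hold the play. With a stronghold, there are rewards for which equal payoffs cannot be enforced. Without one, an explicit strategy that is told neither the transitions nor the rewards equalizes all payoffs, provided at most one agent departs from it. If that agent follows a rule with finite recall, the long-run play is as if everyone followed its rule. If all states can also be reached from one another, its best response gives every agent the social optimum, and the strategy attains this optimum against itself when rewards are observed. We further show that equal average payoffs can be enforced against $k$ agents in all symmetric $n$-agent repeated games exactly when $k$ divides $n$. Finally, we give a polynomial learning bound for two-agent episodic games with hidden states, when observations and actions are disclosed after each episode.**

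fairness | incentive alignment | stochastic game | tit-for-tat

## Significance

A selfish agent has reason to serve a group if everyone is sure to earn what it earns. We show how patient agents in a symmetric, fully observed environment can provide that guarantee without knowing the game, as long as no one can lock in a privileged position. They need only keep the record of play symmetric. Doing so forces them to reproduce a lone outsider's strategy, so that in choosing a rule for itself, the outsider chooses one for all.

---

In the repeated prisoner's dilemma, tit-for-tat earns the same long-run payoff as any opponent, and it cooperates with itself (1). An opponent who raises its own payoff therefore raises both. Press and Dyson (2) placed this property within the class of zero-determinant strategies, which enforce linear relationships between payoffs. Later work treated alliances in larger groups (3) and characterized the relationships that can be enforced in repeated games (4).

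McAvoy et al. (5) took this program to stochastic games. They asked whether one agent can make a mixed-motivation game cooperative, and whether it can learn to do so from experience. They gave a sufficient condition for enforcement and a learning rule that performs well on examples, leaving open when the objective is attainable. Even in their two-state environment, there are rewards for which tit-for-tat is unfair and no fair memory-one zero-determinant strategy exists (6). For known rewards and deterministic transitions, Ueda (7) has since characterized what pure strategies can enforce.

The closest precedent for our approach is the copycat of Feldman, Kalai, and Tennenholtz (8), which ties any opponent in a symmetric two-agent repeated game without seeing payoffs. Ablin and Cohen (9) extended it to episodic Markov games with unknown transitions, under symmetry assumptions that reduce to each state being a fair game on its own. These results do not address states that favor one agent, or whether the opponent can reach a good tie. Strategies that are both unbeatable and efficient are known for particular games, such as the public goods game (10), and efficient learning equilibria have been built from punishments (11).

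Here, we construct one strategy, the *mirror*, for fully observed exchangeable games with any number of patient agents, at most one of whom deviates. It equalizes payoffs in every environment where fully informed agents could do so for all rewards and initial states. Our main observation is that a strong enough form of fairness forces imitation of the deviator's *strategy*. When states are mutually reachable, this imitation makes the social optimum a best response.

## Model and Goals

There are $n\ge2$ agents, numbered modulo $n$, a finite state space $S$, and a finite action set $A$ with $|A|\ge2$. An *outcome* is a pair $z=(s,a)\in Z:=S\times A^n$. It gives agent $i$ the reward $r_i(z)\in[0,1]$, and the next state is drawn from $T(\cdot\mid z)$. Except in Theorem 5, states and actions are public. Strategies may use the entire history, and agents randomize independently unless stated otherwise. Payoffs are

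$$V_i=(1-\lambda)\,\mathbb E\sum_{t\ge0}\lambda^t r_i(z_t),\qquad \lambda\in[0,1). \tag{1}$$

Let $\rho$ be a permutation of $S$ with $\rho^n=\mathrm{id}$, which passes each agent's position to the next agent. It acts on action profiles by $(\rho a)_{i+1}=a_i$, and hence on outcomes and on *words*, meaning finite sequences of outcomes. The game is *exchangeable* if

$$T(\rho s'\mid\rho z)=T(s'\mid z),\qquad r_{i+1}(\rho z)=r_i(z). \tag{2}$$

For two agents, $\rho$ swaps the roles. For more, Eq. **2** is weaker than symmetry under all permutations. The *orbit* of $s$ is $\{s,\rho s,\dots,\rho^{n-1}s\}$.

A *stronghold* of agent $i$ is a nonempty set $W\subseteq S$ with two properties:

- $W$ contains no complete orbit.
- At each $s\in W$, agent $i$ has an action that keeps the next state in $W$ with probability one, whatever the others do.

This is a version, adapted to the symmetry, of the trapping conditions used in the ergodic theory of zero-sum games (12).

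Suppose that the other agents wish to bring the play into a set $R$ that meets every orbit, while agent $i$ resists. The *recovery time* $\tau$ is the least expected time they can guarantee, maximized over $i$, $R$, and the initial state. It is finite when there is no stronghold (*SI Appendix*, Lemma 1).

***Example (a contested resource):*** Let the state record which of two agents holds a resource. If the holder can keep it with certainty, each state is a stronghold. If a challenge always succeeds with probability at least $p>0$, there is no stronghold and $\tau\le1/p$.

A game is *communicating* if the agents, acting together, can reach every state from every other with positive probability. In that case the largest and smallest long-run averages of $\bar r:=\frac1n\sum_i r_i$ do not depend on the initial state (13). We denote them by $v^+$ and $v^-$, and call $v^+$ the *social optimum*.

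We fix the strategies of all agents but one, the *free agent*. The *feasible region* is the set of payoff vectors obtained as the free agent varies its strategy.

**Question 1.** *For which transition laws can the feasible region be collapsed onto the diagonal, whatever the rewards, and what must the agents know to do so?*

**Question 2.** *Can the collapsed region still contain the social optimum?*

These questions concern the limit $\lambda\to1$. At a fixed discount factor, exact equality already fails in the prisoner's dilemma: an agent must open with defection to tie an unconditional defector, and with cooperation to tie an unconditional cooperator.

## Results

**The Mirror.** Time is divided into blocks, with block $b$ lasting $L_b=\lfloor\sqrt b\rfloor$ rounds. Assign orthonormal vectors $e_\omega$ to the words $\omega$. The *imbalance* of block $b$ is

$$\xi_b=\sum_{\omega}2^{-|\omega|}\,(e_\omega-e_{\rho\omega}). \tag{3}$$

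The sum runs, with multiplicity, over all words of consecutive outcomes in the block that have length at most $k_b=1+\lfloor\log_{|Z|}b\rfloor$.

Let $M_b(z)$ count the occurrences of $z$ before block $b$, and let $\hat T_b(\cdot\mid z)$ be the empirical law of the following state. With $\iota_b=\ln(2|S||Z|b^4)$, call $p\in\Delta(S)$ *plausible* at $z$ if $M_b(z)=0$ or

$$M_b(z)\Big(\sqrt{p(s')}-\sqrt{\hat T_b(s'\mid z)}\Big)^2\le\iota_b\quad\text{for all }s'. \tag{4}$$

***Algorithm 1 (the mirror):*** Keep a ledger $D$, a cooperation account $C_*$, and an account $C_j$ for each agent, all initially zero. Break ties by a fixed rule. At the start of block $b$, set $\eta_b=D/\sqrt{\|D\|^2+b^2}$.

1. **Explore.** If $b$ is a perfect square, every agent plays uniformly at random.
2. **Cooperate.** Otherwise, suppose $C_*\le b\ln b$. Estimate the game using $\hat T_b$ and the observed rewards. Among joint policies $\phi:S\to A^n$ with a single recurrent class in that game, select one with the highest long-run average of $\bar r$. Use a fixed default if some outcome is unseen or no such policy exists. Divide the block into $n$ segments whose lengths differ by at most one, and play $\rho^l\phi(\rho^{-l}s)$ in segment $l$.
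3. **Correct.** Otherwise, call the agent $j$ with the smallest $C_j$ the *suspect*. The suspect plays uniformly at random. The others jointly select independent strategies for the block, together with a plausible transition law after each history. They do so to minimize the largest expectation of $\langle\eta_b,\xi_b\rangle$ that the suspect could then produce. They play the selected strategies.
4. **Record.** Add $\xi_b$ to $D$. Add the *charge* $c_b=\langle\eta_b,\xi_b\rangle$ to $C_*$ after step 2, or to $C_j$ after step 3.

Each agent runs this computation on the public history and plays its own part. The only inputs are $n$, $S$, $A$, and $\rho$. The agents exchange no messages, share no randomness, and are not told who is free. For $n=2$, the control is entirely unilateral.

Observed rewards enter only in step 2. If they are unavailable, steps 1 and 2 can be deleted, and Theorems 1, 2, and 3(*i*) remain true.

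The ledger uses Blackwell's method (14), as the copycat does. Playing it in blocks follows work on approachability in stochastic games (15, 16). The optimistic choice of transitions comes from reinforcement learning (17, 18).

**When Fairness Can Be Enforced.** Let $N_m(\omega)$ count the occurrences of $\omega$ in the first $m$ rounds.

***Theorem 1* (strongholds are the only obstruction).** *Let $T$ be an exchangeable transition law.*

*(i) Suppose there is no stronghold and at least $n-1$ agents use the mirror. For all exchangeable rewards, every initial state, and every strategy of the remaining agent, almost surely*

$$\frac{N_m(\omega)-N_m(\rho\omega)}{m}\longrightarrow0\quad\text{for every word }\omega. \tag{5}$$

*Moreover, for an absolute constant $c$ and every $\lambda$,*

$$\max_{i,j}|V_i-V_j|\le c\,n^2\sqrt{|Z|}\left(\tau+\sqrt{|S||Z|}\,\ln\frac{|Z|}{1-\lambda}\right)(1-\lambda)^{1/3}. \tag{6}$$

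*(ii) Suppose agent $i$ has a stronghold $W$. There are exchangeable rewards for which, from any state in $W$, agent $i$ has one strategy ensuring $V_i-V_{i+1}=1/n$ and another ensuring $V_i-V_{i+1}\le0$. Both guarantees hold for every $\lambda$, even if the others know the game and correlate their actions.*

By part (*ii*), a random initial state does not remove the obstruction. If it falls in $W$ with probability $p$, agent $i$ can still move the expected payoff difference by $p/n$.

For more than two agents, the usual argument that a symmetric zero-sum game has value zero is unavailable, since the suspect faces a team that cannot correlate. Our proof instead uses a Nash equilibrium of an auxiliary game in which each agent is paid a rotated copy of the charge.

**Fairness Forces Imitation.** A *position* of recall $k$ is a list $x=(z_{t-k},\dots,z_{t-1},s_t)$. A *rule* for agent $i$ assigns a mixed action $g(\cdot\mid x)$ to each position. The same rule, used from seat $j$, is $g_j(\cdot\mid x):=g(\cdot\mid\rho^{i-j}x)$. When every agent $j$ uses $g_j$, the positions form a Markov chain, the *self-play chain* of $g$.

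***Theorem 2* (imitation of strategies).** *Suppose an exchangeable game has no stronghold, the free agent uses a rule $g$ with finite recall, and the others use the mirror. Almost surely, every limit point $\nu$ of the empirical distribution of positions and action profiles satisfies*

$$\nu(x,a)=\nu(x)\prod_j g_j(a_j\mid x), \tag{7}$$

*and its marginal on positions is stationary for the self-play chain of $g$.*

> **Box 1. Why a symmetric record implies imitation.**
>
> Take two agents and one state. Suppose the free agent draws its action afresh from $g$ in every round. Its draw is independent of the other agent's simultaneous action, so the long-run table of action pairs has the form $p(a)g(a')$. Such a table is symmetric only if $p=g$.
>
> The same argument applies after each position, because Eq. **5** covers words of every length. The mirror never estimates $g$. Any strategy that guarantees Eq. **5** must reproduce it.

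**Alignment and Efficiency.** By Theorem 2, a free agent with finite recall is choosing a rule for the whole group. This is the optimization that a Kantian agent performs by assumption (19, 20). Here it is imposed on a selfish one.

***Theorem 3* (alignment at the social optimum).** *Suppose an exchangeable game is communicating and has no stronghold. Fix any initial state.*

*(i) If $n-1$ agents use the mirror, then as $\lambda\to1$ the feasible region converges in Hausdorff distance to*

$$\{(v,\dots,v):v^-\le v\le v^+\}. \tag{8}$$

*In particular, under any best response of the free agent, every payoff tends to $v^+$.*

*(ii) If all agents use the mirror and rewards are public, each agent's average reward converges almost surely to $v^+$. For every $\varepsilon>0$, this profile is an $\varepsilon$-Nash equilibrium for all $\lambda$ sufficiently close to 1.*

No strategies could attain an equal payoff outside Eq. **8** in the limit. The mirror thus removes the unequal outcomes and preserves all the equal ones, including those that require a division of labor.

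***Examples.*** A repeated game has no stronghold and is communicating. Theorems 1–3 therefore cover every finite symmetric repeated game, with any number of agents and actions. They also cover the sparse-reward cycle of ref. 5, where $\tau=0$, and its alternating two-state environment, where $\tau=1$. In the latter they apply to all exchangeable rewards, including those with no fair memory-one zero-determinant strategy (6).

**Several Free Agents.** Fair control by one agent is possible in multiplayer social dilemmas with two actions (3). Across all symmetric games, the answer depends on divisibility.

***Theorem 4* (alliances).** *Let $G$ be a set of $k$ free agents, $1\le k<n$. Consider repeated games that are symmetric under all permutations of the agents.*

*(i) Suppose $k$ divides $n$, and the other agents can share private randomness in teams of size $k$. Without knowing the rewards, they can make the difference between their average payoff and that of $G$ vanish as $\lambda\to1$, uniformly over the strategies of $G$. If $G$ maximizes its average payoff, both averages tend to $v^+$.*

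*(ii) Suppose $k$ does not divide $n$. There is such a game in which, for every $\lambda$ and every joint strategy of the others, $G$ has pure strategies whose average payoff exceeds theirs by at least $1/(2n)$.*

In particular, a lone agent can enforce this form of fairness in all symmetric games only when $n=2$.

**Hidden States and Private Observations.** We now consider two agents, $X$ and $Y$, in the episodic setting of ref. 5. An episode starts from a $\rho$-invariant distribution and ends after each round with probability $1-\lambda$. The state is hidden. The agents receive private observations in a finite set $\mathcal O$, with joint law satisfying $O(o,o'\mid s)=O(o',o\mid\rho s)$. After each episode, both agents' observations and actions are disclosed. States and rewards are never disclosed.

Such a game is specified by

$$d=|S|+|S|^2|A|^2+|S||\mathcal O|^2+2|S||A|^2$$

numbers in $[0,1]$. Let $\mathcal G$ be any finite list of pure strategies for one episode.

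***Theorem 5* (partial observation).** *Fix $|S|$, $A$, $\mathcal O$, $\lambda$, $\mathcal G$, and a number of episodes $J$. Put*

$$\varepsilon=\sqrt{\frac8J\left(d\ln\left\lceil\frac{dJ^2}{1-\lambda}\right\rceil+\ln(1+|\mathcal G|)\right)}+\frac4J. \tag{9}$$

*There is a strategy for $X$ with the following properties in every exchangeable game of the kind just described, where payoffs are averaged over the $J$ episodes.*

*(i) Against every strategy of $Y$, $|V_X-V_Y|\le\varepsilon$.*

*(ii) If $Y$ uses the same $g\in\mathcal G$ in every episode, both payoffs are within $\varepsilon$ of the payoff of $g$ against itself.*

The hidden states need not be identifiable from the observations. Because the bound is logarithmic in $|\mathcal G|$, polynomially many episodes suffice when $\mathcal G$ consists of all deterministic automata of a given size.

## Discussion

For patient agents in a fully observed exchangeable environment, the possibility of enforcing fairness for all rewards depends only on which transitions have positive probability. Where it is possible, prior knowledge of the game is unnecessary. In communicating games it also costs no long-run welfare.

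It may seem surprising that asking for more fairness helps. A strategy that equalizes one pair of payoffs may do so by refusing to take part in anything useful. A strategy that symmetrizes every pattern of play cannot refuse, because it must match whatever the free agent does. Tit-for-tat copies the last action, which may be inappropriate once the environment has changed. The mirror reproduces the rule behind the action.

Our results have limits. The mirror uses unbounded memory and must know how roles correspond across states. We have not optimized Eq. **6**, and Theorem 5 bounds experience without supplying an efficient algorithm. Particular rewards may admit fair strategies despite a stronghold. Finally, Theorem 3 identifies the free agent's best response but does not promise that a local learning rule will find it.

## SI Appendix

We use $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$, with the standard bounds $\|p-q\|_1\le2H(p,q)$ and $H^2(p,q)\le\mathrm{KL}(p\|q)$. By Kuhn's theorem, a mixture of one agent's strategies is again equivalent to a strategy.

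### A. Three lemmas

***Lemma 1.*** *If there is no stronghold, then $\tau<\infty$.*

*Proof.* Fix $i$ and a set $R_0$ meeting every orbit. If $R_l\supseteq R_0$ is not all of $S$, its complement contains no orbit and is not a stronghold. So the complement contains a state at which every action of $i$ can be met by actions that lead into $R_l$ with positive probability. Add this state to form $R_{l+1}$.

After at most $|S|$ steps, every state has been added. Uniform play by the others therefore reaches $R_0$ within $|S|$ rounds with probability bounded away from zero, after any history and whatever $i$ does. ∎

For a sequence $\omega$ of outcomes, define $\xi(\omega)$ by Eq. **3**, with any fixed bound on word length. Deleting the first or last outcome removes at most one word of each length. Words of different lengths are orthogonal, so this changes $\xi$ by a vector of norm at most $(2\sum_{k\ge1}4^{-k})^{1/2}<1$. In particular, $\|\xi(\omega)\|\le|\omega|$. Telescoping also gives

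$$\sum_{l=0}^{n-1}\xi(\rho^l\omega)=0. \tag{10}$$

***Lemma 2.*** *Let $\|\eta\|\le1$. For any agent $i$, initial state, and length $L$, the other agents have independent strategies ensuring $\mathbb E\langle\eta,\xi(z_0,\dots,z_{L-1})\rangle\le2\tau$ under the true transitions.*

*Proof.* Write $F(\omega)=\langle\eta,\xi(\omega)\rangle$. Let $u_L(s)$ be the minimum, over independent strategies of the others, of the maximum of $\mathbb EF$ over strategies of $i$, in $L$ rounds starting from $s$.

Consider the $L$-round game from $s$ in which agent $j$ receives $F(\rho^{i-j}\omega)$. It has a Nash equilibrium (21), whose payoffs sum to zero by Eq. **10**. Agent $j$ is best responding to independent strategies. Rotating by $\rho^{i-j}$ puts $j$ in seat $i$, so its payoff is at least $u_L(\rho^{i-j}s)$. Hence

$$\sum_l u_L(\rho^ls)\le0,$$

and $R=\{s:u_L(s)\le0\}$ meets every orbit.

The others may play any independent mixed actions in the first round and then play optimally for length $L-1$. Deleting the first outcome changes $F$ by at most 1, and deleting the last shows $u_{L-1}\le u_L+1$. Thus, against any such mixed actions at $s$, agent $i$ has an action for which

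$$u_L(s)\le1+\mathbb E\,u_{L-1}(s')\le2+\mathbb E\,u_L(s').$$

Let the others use strategies that reach $R$ in expected time at most $\tau+\delta$, and let $i$ always reply with such an action. Then $u_L(s_t)+2t$ is a submartingale with bounded increments. Stopping it on reaching $R$ gives $u_L(s)\le2(\tau+\delta)$. Let $\delta\to0$. ∎

The next lemma is a variant of the Hellinger chain inequality in ref. 22.

***Lemma 3.*** *Let $P$ and $Q$ be laws of a sequence of $\ell$ finite-valued variables. Let $h_t$ be the squared Hellinger distance between their conditional laws for variable $t+1$, given the first $t$. If $\kappa=\mathbb E_P\min\{1,\sum_t h_t\}$, then $\|P-Q\|_1\le12\sqrt\kappa$.*

*Proof.* Work under $P$. Let $\Lambda_t$ be the square root of the likelihood ratio $Q/P$ for the first $t$ variables. Then $\Lambda_t^2$ is a supermartingale, and the conditional mean of $\Lambda_{t+1}$ is $\Lambda_t(1-h_t/2)$.

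Let $\sigma$ be the first $t<\ell$ with $\Lambda_t>2$ or $h_0+\dots+h_t>1$, and let $\sigma=\ell$ if there is none. Then

$$1-\mathbb E\Lambda_\sigma=\tfrac12\,\mathbb E\sum_{t<\sigma}\Lambda_th_t\le\kappa.$$

Since $\mathbb E\Lambda_\sigma^2\le1$, we get $\mathbb E(1-\Lambda_\sigma)^2\le2\kappa$. Consequently,

$$P(\sigma<\ell)\le P(\Lambda_\sigma>2)+P\Big(\sum_t h_t>1\Big)\le3\kappa.$$

Finally,

$$\tfrac12\|P-Q\|_1=\mathbb E(1-\Lambda_\ell^2)^+\le3\kappa+2\,\mathbb E|1-\Lambda_\sigma|\le3\kappa+2\sqrt{2\kappa}\le6\sqrt\kappa.\qquad∎$$

### B. Proof of Theorem 1

**Part (*i*).** Let $i$ be the free agent, or any agent if none is free. Let $D_B$ be the ledger after $B$ blocks. These blocks have total length $m_B\sim\frac23B^{3/2}$, with $\frac13B^{3/2}\le m_B\le B^{3/2}$. Also, $|c_b|\le L_b$ and $\sum_{b\le B}L_b^2\le B^2$.

*Step 1: The charges control the ledger.* Put $f_b(D)=\sqrt{\|D\|^2+b^2}$. Concavity of the square root gives

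$$f_b(D_b)\le f_b(D_{b-1})+c_b+\frac{L_b^2}{2b}\le f_{b-1}(D_{b-1})+c_b+\frac32.$$

Therefore $\|D_B\|\le\frac32B+\sum_{b\le B}c_b$.

*Step 2: The free agent's account controls the charges.* Let $C^{\max}\ge0$ be the largest value of $C_i$ through block $B$. Whenever $j$ becomes the suspect, $C_j\le C_i$. So every agent's account is at most $C^{\max}+\sqrt B$. Likewise, $C_*\le B\ln B+\sqrt B$. The exploration blocks have total length at most $B$. Hence

$$\|D_B\|\le\tfrac52B+B\ln B+(n+1)\sqrt B+nC^{\max}. \tag{11}$$

*Step 3: The free agent's account grows slowly.* Call block $b$ *bad* if some $T(\cdot\mid z)$ is not plausible at its start. The states following successive occurrences of $z$ can be represented as independent draws from $T(\cdot\mid z)$. For a fixed sample size, Chernoff's bound and $H^2\le\mathrm{KL}$ show that each inequality in Eq. **4** fails for $T$ with probability at most $2e^{-\iota_b}$. A union bound over $z$, $s'$, and sample sizes up to $b^{3/2}$ gives $\Pr(b\text{ is bad})\le b^{-5/2}$.

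In a block that is not bad, every plausible $p$ satisfies

$$H^2\big(p,T(\cdot\mid z)\big)\le\frac{8|S|\iota_b}{1+M_b(z)}.$$

Suppose $i$ is the suspect in such a block. The other agents all follow the mirror, and the true transitions are among their options in step 3. By Lemma 2, the expected charge under their selected transitions is at most $2\tau$, whatever $i$ does.

Compare that law with the true law, keeping all strategies the same. Write $\mathbb E_b$ for expectation given the history at the start of the block, and put

$$\kappa_b=\min\Big\{1,\sum_{t\in\text{block }b}\frac1{1+M_b(z_t)}\Big\}.$$

By Lemma 3, whenever $i$ is the suspect,

$$\mathbb E_bc_b\le2\tau+12L_b\sqrt{8|S|\iota_b\,\mathbb E_b\kappa_b}+L_b\mathbf 1\{b\text{ is bad}\}. \tag{12}$$

Since $\min\{1,y\}\le2\ln(1+y)$ for $y\ge0$,

$$\sum_{b\le B}\kappa_b\le2\sum_z\sum_{b\le B}\ln\frac{1+M_{b+1}(z)}{1+M_b(z)}\le2|Z|\ln(1+m_B).$$

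The account $C_i$ is the sum of its conditional mean increments and a martingale. By Doob's inequality, the expected maximum of that martingale is at most $2(\sum L_b^2)^{1/2}\le2B$. The right side of Eq. **12** is nonnegative, so we may sum it over all blocks. The Cauchy–Schwarz inequality gives

$$\mathbb E\,C^{\max}\le2B+2\tau B+48B\sqrt{|S||Z|\,\iota_B\ln(1+m_B)}+2.$$

With Eq. **11**, this yields an absolute constant $c'$ such that

$$\mathbb E\|D_B\|\le c'nB\Big(\tau+\sqrt{|S||Z|}\,\ln(|Z|B)\Big). \tag{13}$$

*Step 4: Frequencies.* The expectations of $\|D_B\|/m_B$ are summable along $B=l^4$. This ratio therefore tends to zero almost surely along that sequence.

Fix a word $\omega$ of length $k$. The ledger omits only those occurrences that cross block boundaries or lie in the finitely many blocks with $k_b<k$. Thus

$$N_{m_B}(\rho\omega)-N_{m_B}(\omega)=2^k\langle D_B,e_{\rho\omega}\rangle+O(B).$$

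Since $m_{(l+1)^4}/m_{l^4}\to1$, Eq. **5** follows.

*Step 5: Payoffs.* By Eq. **2**, for every $j$,

$$\Big|\sum_{t<m_B}(r_j-r_{j+1})(z_t)\Big|=2\Big|\sum_zr_{j+1}(z)\langle D_B,e_z\rangle\Big|\le2\sqrt{|Z|}\,\|D_B\|.$$

The first $m$ rounds contain $B\le\min\{m,(3m)^{2/3}\}$ complete blocks and at most $\sqrt{B+1}$ further rounds. By Eq. **13**, the expected total rewards of any two agents over these rounds differ by at most an absolute constant times

$$n^2\sqrt{|Z|}\,\Big(\tau+\sqrt{|S||Z|}\ln(|Z|m)\Big)m^{2/3}.$$

A discounted payoff is $1-\lambda$ times the expected total reward up to an independent geometric time $m$ with mean $\mu=1/(1-\lambda)$. We have $\mathbb Em^{2/3}\le\mu^{2/3}$ and $\ln m\le\ln\mu+3(m/\mu)^{1/3}$. Averaging over $m$ proves Eq. **6**.

**Part (*ii*).** For each $s\in W$, fix an action of $i$ that keeps the play in $W$. Let $U$ be the set of outcomes whose state is in $W$ and in which $i$ takes that action. Since $W$ contains no orbit, the number

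$$q(z)=\min\{l\ge0:\rho^{-l}z\notin U\}$$

is at most $n-1$. The rewards $r_{i+l}(z)=q(\rho^{-l}z)/n$ are exchangeable. On $U$ we have $r_i-r_{i+1}=1/n$, and off $U$ we have $r_i-r_{i+1}\le0$. Agent $i$ keeps every outcome in $U$ by always taking the fixed actions, and avoids $U$ by never taking them. ∎

### C. Proof of Theorem 2

Given the history, the free agent $i$ draws from $g(\cdot\mid x_t)$ independently of the simultaneous actions. By the strong law for bounded martingale differences, almost surely every limit point satisfies

$$\nu(x,a)=g(a_i\mid x)\,\nu(x,a_{-i}).$$

By Eq. **5**, $\nu$ is invariant under $\rho$. Applying the last identity at $\rho^{i-j}(x,a)$ therefore gives

$$\nu(x,a)=g_j(a_j\mid x)\,\nu(x,a_{-j})\quad\text{for every }j.$$

Conditional on $x$, each coordinate $a_j$ thus has law $g_j(\cdot\mid x)$ and is independent of the vector of all other coordinates. This proves Eq. **7**.

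The same strong law, applied to transitions, shows that drawing $(x,a)$ from $\nu$ and applying $T$ gives a next position with law $\nu$. Together with Eq. **7**, this is stationarity for the self-play chain. ∎

### D. Proof of Theorem 3

Treat the group as one decision maker with reward $\bar r$. Its optimal unnormalized discounted values are $\rho$-invariant. Because the game is communicating, their differences between states stay bounded as $\lambda\to1$. A subsequential limit gives a $\rho$-invariant solution $h$ of the average-reward optimality equation (13). That is, the function

$$\Delta(s,a):=v^++h(s)-\bar r(s,a)-\sum_{s'}T(s'\mid s,a)h(s')$$

is nonnegative and $\rho$-invariant, and it vanishes for some $a$ at each $s$.

**Part (*i*).** Telescoping $h$ shows that $\frac1n\sum_jV_j\le v^++O(1-\lambda)$ under all strategies. The corresponding lower bound holds with $v^-$. By Eq. **6**, the feasible region lies within $o(1)$ of the segment in Eq. **8**. The region is convex, since the free agent can mix strategies. It remains to approach the two endpoints.

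Fix a recall $k$. Call a position *regular* if its $n$ rotations are distinct. In each orbit of regular positions, choose a representative $x$, with current state $s$, and a profile $a$ with $\Delta(s,a)=0$. Prescribe $\rho^la$ at $\rho^lx$. At all other positions, prescribe independent uniform actions, which serve to break symmetry as in ref. 23. This prescription commutes with $\rho$. It is therefore the self-play of the rule $g$ that it assigns to the free agent.

Consider a stationary self-play process, and let $p$ be the probability of an irregular position. Fix a profile $a^*$ in which one agent takes one action and all the others take a second. The rotations of $a^*$ are distinct.

At any given time, the event that the position is irregular and $a^*$ is played has probability $p|A|^{-n}$. After this event the next $k$ positions are regular, so it occurs at most once in any $k$ consecutive rounds. Hence $p\le|A|^n/k$. The stationary mean of $\bar r$ equals $v^+$ minus the stationary mean of $\Delta$, so it is at least

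$$v^+-\frac{|A|^n\max\Delta}{k}.$$

By Theorem 2, this also bounds from below the limit inferior of the average of $\bar r$, almost surely, when the free agent uses $g$ against the mirror. Abel summation and Fatou's lemma transfer the bound to expected discounted payoffs as $\lambda\to1$. Letting $k\to\infty$ gives the upper endpoint. The same argument for $-\bar r$ gives the lower one.

**Part (*ii*).** Each exploration block of length at least $|S|$ visits any given outcome with conditional probability bounded away from zero. Almost surely, every outcome thus occurs infinitely often. All rewards are eventually known, and $\hat T_b$ converges to $T$ and eventually has the same support.

Some joint policy with a single recurrent class attains $v^+$. To construct it, take a recurrent class of a policy with $\Delta=0$, and steer every other state toward that class along a shortest path. There are finitely many policies. For those with a single recurrent class, the long-run reward is continuous in transitions of fixed support. So the policy that step 2 would select is eventually always optimal and has a single recurrent class in the true game.

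Consider any cooperative block whose policy has a single recurrent class in the true game. Let $\nu_k$ be its stationary law on words of length $k$. For a finite chain with one recurrent class, expected state counts differ from their stationary values by a constant, uniformly in the duration and initial state.

The conditional expected counts of words of length $k$ in the block therefore equal $(L_b/n)\sum_l\rho^l\nu_k$, up to an $\ell^1$ error of $O(k)$ that includes words crossing segment boundaries. The main term is $\rho$-invariant and contributes nothing to Eq. **3**. Since $\sum k2^{-k}<\infty$,

$$\|\mathbb E_b\xi_b\|=O(1),\qquad\text{and so}\qquad\mathbb E_bc_b=O(1),$$

with constants depending only on the game.

By Azuma's inequality and the Borel–Cantelli lemma, the martingale part of $C_*$ is $O(B\sqrt{\ln B})$ almost surely. Hence $C_*$ is eventually always below its allowance $b\ln b$, and all sufficiently late blocks are exploratory or cooperative.

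The exploratory blocks occupy $O(B)$ rounds. In each late cooperative block, the conditional expected sum of $\bar r$ is $L_bv^++O(1)$. The martingale fluctuations of these sums again total $O(B\sqrt{\ln B})=o(m_B)$. The average of $\bar r$ therefore converges to $v^+$, and by Eq. **5** so does each agent's average reward.

Discounted payoffs then tend to $v^+$ as well. By part (*i*), no deviation earns more than $v^++o(1)$. ∎

### E. Proof of Theorem 4

**Part (*i*).** Divide the agents into $n/k\ge2$ teams of size $k$, one of which is $G$. Regard each team as an agent with action set $A^k$, whose reward is the average reward of its members. This game is exchangeable and has one state. Apply Theorems 1(*i*) and 3(*i*).

**Part (*ii*).** Let $|A|=2n^2$. Give an agent reward 1 if exactly $k$ agents, itself included, choose its action, and 0 otherwise. The total reward is a multiple of $k$, so it is at most $n-1$. The average payoff of all agents is therefore at most $1-1/n$.

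Let the members of $G$ follow one common sequence of independent uniform actions. In each round, the probability that another agent matches them is at most $n/|A|=1/(2n)$. Their average payoff is thus at least $1-1/(2n)$, and some deterministic sequence does at least as well. Against that sequence, the average of the others is below the overall average, hence at most $1-1/n$. ∎

### F. Proof of Theorem 5

We combine an information argument in the style of refs. 24 and 25 with a product property of the Hellinger distance used in communication complexity (26).

*Reduction to finitely many tests.* Divide $[0,1]^d$ into cubes of side $\delta=1/\lceil dJ^2/(1-\lambda)\rceil$. Choose one exchangeable game from each cube that contains one. Pair each chosen game with each of the following tests on an episode:

- the value of $r_Y-r_X$ in the last round;
- for $g\in\mathcal G$, the difference $\mathbf 1\{Y\text{ acted according to }g\}-\mathbf 1\{X\text{ acted according to }g\}$.

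The first test has expectation $V_Y-V_X$. Every test lies in $[-1,1]$ and has mean zero when the agents independently use the same strategy. The set $\Theta$ of pairs has size at most $\delta^{-d}(1+|\mathcal G|)$.

We claim that $X$ can hold the expected average test score to at most $\sqrt{8\ln|\Theta|/J}$, simultaneously for all $\theta\in\Theta$ and all strategies of $Y$.

Represent strategies by their realization weights, the products of an agent's own action probabilities. These form compact convex sets in the product topology. Expected scores are affine in each agent's weights. They are also continuous, because the episode lengths have geometric tails. By Sion's minimax theorem (27), it suffices to answer a fixed prior on $\Theta$ together with a fixed strategy of $Y$ for each $\theta$.

*The reply.* Condition on the transcripts of earlier episodes. Let $\theta$ and $\theta'$ be independent draws from the posterior, and let $g_\theta$ be the realization weights of $Y$ for the current episode. Let $X$ play $\bar g=\mathbb E_\theta g_\theta$.

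A transcript $\omega$ consists of the two agents' observations and actions, $\omega_X$ and $\omega_Y$. If the game is $\theta$ and $Y$ plays $g_{\theta'}$, its probability factors as

$$P_{\theta\theta'}(\omega)=\chi_\theta(\omega)\,\bar g(\omega_X)\,g_{\theta'}(\omega_Y),$$

where $\chi_\theta$ collects the chance moves, summed over hidden states. The strategy weights do not involve the hidden states. So the conditional mean of the test given $\omega$ is a function $F_\theta(\omega)\in[-1,1]$ that does not depend on the strategies.

Averaging $P_{\theta\theta'}$ over $\theta'$ gives the self-play of $\bar g$, under which $F_\theta$ has mean zero. The expected score in this episode is therefore at most

$$\mathbb E\|P_{\theta\theta}-P_{\theta\theta'}\|_1\le2\sqrt{\mathbb E\,H^2(P_{\theta\theta},P_{\theta\theta'})}. \tag{14}$$

Interchanging $\theta$ and $\theta'$, and comparing arithmetic and geometric means, gives

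$$\mathbb E\sum_\omega\sqrt{P_{\theta\theta}P_{\theta\theta'}}=\mathbb E\sum_\omega\bar g\,\frac{\chi_\theta+\chi_{\theta'}}2\sqrt{g_\theta g_{\theta'}}\ \ge\ \mathbb E\sum_\omega\sqrt{P_{\theta\theta}P_{\theta'\theta'}}.$$

With $\bar P=\mathbb E_\theta P_{\theta\theta}$, it follows that

$$\mathbb EH^2(P_{\theta\theta},P_{\theta\theta'})\le\mathbb EH^2(P_{\theta\theta},P_{\theta'\theta'})\le2\,\mathbb EH^2(P_{\theta\theta},\bar P)\le2\,\mathbb E\,\mathrm{KL}(P_{\theta\theta}\|\bar P).$$

The middle inequality holds because its left side is twice the variance of the random vector $\sqrt{P_{\theta\theta}}$.

The last expectation is the information that the episode reveals about $\theta$. By the chain rule, its expected sum over episodes is at most $\ln|\Theta|$. Eq. **14** and the Cauchy–Schwarz inequality prove the claim.

*Returning to the true game.* Couple the true game with the chosen game in its cube, under the same strategies. Each draw of a state or of a pair of observations disagrees with probability at most $d\delta/2$. The expected number of draws is $2J/(1-\lambda)$. The coupling thus fails with probability at most $1/J$, and each expected average score changes by at most $2/J+2\delta\le4/J$. Every test therefore has expected average score at most $\varepsilon$ in the true game.

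The first test gives $V_Y-V_X\le\varepsilon$. Interchanging $r_X$ and $r_Y$ produces another exchangeable game with the same play, which gives the opposite inequality. This proves (*i*).

If $Y$ always follows $g\in\mathcal G$, the test for $g$ shows that $X$ departs from $g$ in an expected fraction at most $\varepsilon$ of the episodes. Any transcript without a departure is at most as likely as it is in the self-play of $g$. The average transcript law is therefore within total variation distance $\varepsilon$ of that self-play. Since rewards lie in $[0,1]$, (*ii*) follows. ∎

## References

1. R. Axelrod, *The Evolution of Cooperation* (Basic Books, 1984).
2. W. H. Press, F. J. Dyson, Iterated prisoner's dilemma contains strategies that dominate any evolutionary opponent. *Proc. Natl. Acad. Sci. U.S.A.* **109**, 10409–10413 (2012).
3. C. Hilbe, B. Wu, A. Traulsen, M. A. Nowak, Cooperation and control in multiplayer social dilemmas. *Proc. Natl. Acad. Sci. U.S.A.* **111**, 16425–16430 (2014).
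4. N. Dimou, A. McAvoy, Expectation-enforcing strategies for repeated games. arXiv:2511.19828 (2025).
5. A. McAvoy *et al.*, Unilateral incentive alignment in two-agent stochastic games. *Proc. Natl. Acad. Sci. U.S.A.* **122**, e2319927121 (2025).
6. K. Nakamura, M. Ueda, On the existence of fair zero-determinant strategies in the periodic prisoner's dilemma game. arXiv:2603.19641 (2026).
7. M. Ueda, Feedback autocratic strategies in stochastic games. arXiv:2610.36683 (2026).
8. M. Feldman, A. Kalai, M. Tennenholtz, "Playing games without observing payoffs" in *Innovations in Computer Science* (2010).
9. D. Ablin, A. Cohen, Playing Markov games without observing payoffs. arXiv:2509.00179 (2025).
10. Y. Murase, S. K. Baek, Friendly-rivalry solution to the iterated $n$-person public-goods game. *PLoS Comput. Biol.* **17**, e1008217 (2021).
11. R. I. Brafman, M. Tennenholtz, Efficient learning equilibrium. *Artif. Intell.* **159**, 27–47 (2004).
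12. M. Akian, S. Gaubert, A. Hochart, Ergodicity conditions for zero-sum games. *Discrete Contin. Dyn. Syst.* **35**, 3901–3931 (2015).
13. M. L. Puterman, *Markov Decision Processes* (Wiley, 1994).
14. D. Blackwell, An analog of the minimax theorem for vector payoffs. *Pac. J. Math.* **6**, 1–8 (1956).
15. N. Shimkin, A. Shwartz, Guaranteed performance regions in Markovian systems with competing decision makers. *IEEE Trans. Autom. Control* **38**, 84–95 (1993).
16. E. Milman, Approachable sets of vector payoffs in stochastic games. *Games Econ. Behav.* **56**, 135–147 (2006).
17. T. Jaksch, R. Ortner, P. Auer, Near-optimal regret bounds for reinforcement learning. *J. Mach. Learn. Res.* **11**, 1563–1600 (2010).
18. T. Yu, Y. Tian, J. Zhang, S. Sra, "Provably efficient algorithms for multi-objective competitive RL" in *International Conference on Machine Learning* (2021).
19. J. E. Roemer, Kantian equilibrium. *Scand. J. Econ.* **112**, 1–24 (2010).
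20. R. Bharadwaj, S. Gujar, Y. Narahari, Kant-Q: A Q-learning algorithm for Kantian equilibrium in symmetric Markov games. arXiv:2611.34536 (2026).
21. J. Nash, Non-cooperative games. *Ann. Math.* **54**, 286–295 (1951).
22. D. J. Foster, S. M. Kakade, J. Qian, A. Rakhlin, The statistical complexity of interactive decision making. arXiv:2112.13487 (2021).
23. V. P. Crawford, H. Haller, Learning how to cooperate: Optimal play in repeated coordination games. *Econometrica* **58**, 571–595 (1990).
24. R. J. Aumann, M. Maschler, *Repeated Games with Incomplete Information* (MIT Press, 1995).
25. D. Russo, B. Van Roy, An information-theoretic analysis of Thompson sampling. *J. Mach. Learn. Res.* **17**, 1–30 (2016).
26. Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar, An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.* **68**, 702–732 (2004).
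27. M. Sion, On general minimax theorems. *Pac. J. Math.* **8**, 171–176 (1958).
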